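\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\dV}{\,d\mathrm{Vol}^{d-1}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\Rem}{\mathrm{Remainder}}

\title{Regret of Nearest Neighbors Algorithm under Random Perturbation:\\ A Short Proof by a Random Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xing, Song and Cheng expanded the regret of the $k$ nearest neighbors ($k$-NN) classifier on randomly perturbed testing data into bias, corruption and variance terms, with a cubic remainder. We give a short proof that uses neither a normal approximation nor a concentration inequality. At each point, the majority vote has exactly the law of a comparison between a ball average of the regression function and the median of $k$ uniform variables. The expansion then reduces to a second moment, and the logarithm disappears from the remainder. The original proof uses a smoothness property of the density that is missing from its stated assumptions. We show that the printed theorem is false without this property, and we prove the remainder bound that holds in its absence.
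\end{abstract}

\section{Introduction}

A classifier trained on clean data is often applied to inputs that are measured with error. For $k$-NN, the cost of such errors is known together with its multiplicative constant. The main theorem of Xing, Song and Cheng \cite[Theorem 1]{XSC20} states that moving the testing point a distance $\omega$ in a random direction adds an explicit multiple of $\omega^2$ to the squared bias and variance terms of the regret. The purpose of this paper is to prove that theorem more simply.

Earlier work on the regret of $k$-NN is of two kinds. Papers such as \cite{CD14,DGW18} bound its rate under weak assumptions. Others identify the leading constants, for the ordinary rule \cite{HPS08} and for weighted, stabilized, local and interpolated rules \cite{Sam12,SQC16,CBS20,XSC22}. All proofs of the second kind that we know approximate the vote by a normal variable. In \cite{XSC20}, which follows Samworth \cite{Sam12}, this requires a tail bound for the neighbor distances, a truncation by Bernstein's inequality, the non-uniform Berry--Esseen theorem, a comparison of Gaussian probabilities, and an integral identity from \cite{SQC16}.

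We replace all of these by one exact identity. The regret of $k$-NN is the average regret of the rules ``predict 1 if the mean of the regression function over the surrounding ball of mass $V$ exceeds $M$'', where $M$ and $V$ are independent Beta variables. Each such rule is the Bayes rule with a slightly displaced boundary, so its regret is essentially the square of the displacement. Averaging the square needs only moments of Beta distributions.

The statement in \cite{XSC20} needs one correction. Step 1 of its proof Taylor-expands the density, with a cubic error, over whole spheres near the decision boundary, and the listed assumptions do not justify this. We state the property being used as [A.4]. With it, we prove the full theorem, with a slightly smaller remainder. Without it, we give counterexamples to the printed statement and prove a substitute whose extra term cannot be improved.

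Most ingredients of our proof are known. Conditioning on the $(k+1)$-th neighbor and averaging over balls of prescribed mass are taken from Chaudhuri and Dasgupta \cite{CD14}; the conditioning also appears in \cite{XSC20}. The Beta law of that mass \cite{BD15} and the relation between binomial tails and uniform order statistics \cite{DN03} are classical. The Taylor expansion of the bias and the integration across the decision boundary follow \cite{HPS08,Sam12}. What we have not seen before is the use of a random threshold to carry out this integration first, with all randomness held fixed.

\section{Regret of $k$-NN under Random Perturbation}

This section sets out the model and states the results. The proofs are in the appendix.

\subsection{Model Setup}

Let $(X,Y)\in\R^d\times\{0,1\}$, $\eta(x)=P(Y=1\mid X=x)$ and $g(x)=1\{\eta(x)>1/2\}$. Given $n$ independent copies of $(X,Y)$, the classifier $\widehat g_{n,k}(x)$ equals 1 when more than half of the $k$ nearest neighbors of $x$ have label 1. The testing point is observed as $X+\delta$, where $\delta$ is uniform on the sphere of radius $\omega$ about the origin and independent of everything else. Put
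\[
\Reg(k,n,\omega)=P\big(Y\ne\widehat g_{n,k}(X+\delta),\,X\in\cX\big)-P\big(Y\ne g(X),\,X\in\cX\big).
\]
In \cite{XSC20}, $\cX$ is the support of $X$. We also allow it to be a smaller region, as in \cite{Sam12}. A dot denotes a gradient.

\begin{enumerate}
\item[A.1] $X$ is bounded and has a bounded density $f$. The set $\cX\subset\R^d$ is a compact $d$-dimensional manifold with $C^2$ boundary. The restriction of $f$ to $\cX$ is $C^1$ and bounded away from 0.
\item[A.2] $\eta$ is continuous on an open set containing $\cX$, and $\cS=\{x\in\cX:\eta(x)=1/2\}$ is non-empty.
\item[A.3] Near $\cS$, the derivatives of $\eta$ up to order four are bounded. We have $\dot\eta\ne0$ on $\cS$, and the restriction of $\eta$ to $\partial\cX$ has non-zero derivative on $\cS\cap\partial\cX$.
\end{enumerate}
These are the assumptions of \cite{XSC20}, with the regularity conventions made explicit. The further property used in the proof there is the following.
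\begin{enumerate}
\item[A.4] On a neighborhood of $\cS$ in $\R^d$, the derivatives of $f$ up to order three are bounded.
\end{enumerate}
Under [A.4], $\cS$ may reach $\partial\cX$ only where the density continues smoothly across $\partial\cX$.

\subsection{Asymptotic Regret}

Let $t(x)$ be the expected average of the squared distances from $x$ to its $k$ nearest neighbors, and let $t=\sup_{x\in\cX}t(x)$. The proof shows that $t\asymp(k/n)^{2/d}$. With $\Delta$ the Laplacian, define
\[
\Psi=(1-2\eta)f,\qquad b=\frac{1}{fd}\Big(\dot\eta^\top\dot f+\frac12 f\Delta\eta\Big),\qquad \epsilon_{k,n,\omega}=\max\Big(\frac{\log k}{\sqrt k},\,t+\omega\Big).
\]
Implied constants, and those written $c$ or $C$, depend only on the model and never on $k$, $n$ or $\omega$.

\begin{theorem}\label{thm:main}
Assume [A.1] to [A.3]. For $2\le k\le n$ and $\omega\ge0$,
\begin{equation}\label{eq:main}
\Reg(k,n,\omega)=\frac12\int_\cS\frac{\|\dot\Psi(x_0)\|}{\|\dot\eta(x_0)\|^2}\bigg\{\underbrace{\big(b(x_0)t(x_0)\big)^2}_{\text{Bias}}+\underbrace{\frac{\omega^2}{d}\|\dot\eta(x_0)\|^2}_{\text{Corruption}}+\underbrace{\frac1{4k}}_{\text{Variance}}\bigg\}\dV(x_0)+\Rem,
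\end{equation}
where
\begin{enumerate}
\item[(i)] under [A.4], $\Rem=O(k^{-3/2}+t^3+\omega^3)$, and in particular $\Rem=O(\epsilon_{k,n,\omega}^3)$;
\item[(ii)] without [A.4], $\Rem=O(k^{-3/2}+t^{3/2}+\omega^3)$.
\end{enumerate}
\end{theorem}

Part (i) is the expansion of \cite[Theorem 1]{XSC20}. We add three comments.

\paragraph{Phase Transition} Under [A.4], take $k\asymp n^{4/(d+4)}$ and let $\omega\to0$. Then the regret is of order $n^{-4/(d+4)}+\omega^2$. This recovers the transition at $\omega\asymp n^{-2/(d+4)}$ found in \cite{XSC20}.

\paragraph{Effect of the Noise Distribution} The proof applies to any independent perturbation with $\E\delta=0$ and $\|\delta\|\le\omega$. The corruption term in the braces is then $\E(\delta^\top\dot\eta(x_0))^2$.

\paragraph{Role of the Density} By part (ii), the bound $O(\epsilon_{k,n,\omega}^3)$ holds under [A.1] to [A.3] alone whenever $t=O(\epsilon_{k,n,\omega}^2)$. Otherwise it can fail, for either of two reasons. The decision boundary may reach the edge of the support, where local averages have a well-known larger bias (see \cite{VTY25} for nearest neighbors). Or the density may be too rough.

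\begin{proposition}\label{prop:counter}
Let $\omega=0$. There are models satisfying [A.1] to [A.3], with $\cX$ the support of $X$, that behave as follows when $n\to\infty$.
\begin{enumerate}
\item[(a)] $d=2$, $X$ is uniform and $\eta$ is affine. For odd $k\asymp n^{2/3}$ we have $\Rem\asymp t^{3/2}\asymp n^{-1/2}$, whereas $\epsilon_{k,n,0}^3\asymp n^{-1}\log^3n$.
\item[(b)] $d=1$, $\cS\cap\partial\cX=\emptyset$ and $f$ is $C^2$ on $\cX$. For $k\asymp n^{4/5}$ we have $\Rem\asymp n^{-11/10}$, whereas $\epsilon_{k,n,0}^3\asymp n^{-6/5}\log^3n$.
\end{enumerate}
\end{proposition}

\section{Conclusion and Discussion}

The three terms in \eqref{eq:main} are the second moments of three independent displacements of the decision boundary. They come from averaging over a ball, from the perturbation, and from the random threshold. The regret is quadratic in the total displacement, which explains why asymptotic normality is not needed.

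The exact identity relies on the vote being binomial, and hence on equal weights. It does not cover the weighted rules of \cite{Sam12,XSC22}. Whether they admit an equally short treatment is a natural question.

\begin{thebibliography}{99}
\bibitem{BD15} G. Biau and L. Devroye. \emph{Lectures on the Nearest Neighbor Method}. Springer, 2015.
\bibitem{CBS20} T. I. Cannings, T. B. Berrett and R. J. Samworth. Local nearest neighbour classification with applications to semi-supervised learning. \emph{Ann. Statist.} 48:1789--1814, 2020.
\bibitem{CD14} K. Chaudhuri and S. Dasgupta. Rates of convergence for nearest neighbor classification. \emph{NIPS}, 2014. arXiv:1407.0067.
\bibitem{DN03} H. A. David and H. N. Nagaraja. \emph{Order Statistics}, 3rd edition. Wiley, 2003.
\bibitem{DGW18} M. D\"oring, L. Gy\"orfi and H. Walk. Rate of convergence of $k$-nearest-neighbor classification rule. \emph{J. Mach. Learn. Res.} 18(227):1--16, 2018.
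\bibitem{HPS08} P. Hall, B. U. Park and R. J. Samworth. Choice of neighbor order in nearest-neighbor classification. \emph{Ann. Statist.} 36:2135--2152, 2008.
\bibitem{Sam12} R. J. Samworth. Optimal weighted nearest neighbour classifiers. \emph{Ann. Statist.} 40:2733--2763, 2012.
\bibitem{SQC16} W. W. Sun, X. Qiao and G. Cheng. Stabilized nearest neighbor classifier and its statistical properties. \emph{J. Amer. Statist. Assoc.} 111:1254--1265, 2016.
\bibitem{VTY25} S. Viel, L. Truquet and I. Yamane. Convergence rate for nearest neighbour matching: geometry of the domain and higher-order regularity. arXiv:2504.21633, 2025.
\bibitem{XSC20} Y. Xing, Q. Song and G. Cheng. Predictive power of nearest neighbors algorithm under random perturbation. arXiv:2002.05304, February 2020. Our comments refer to this version. A later version appeared in \emph{AISTATS}, PMLR 130:496--504, 2021.
\bibitem{XSC22} Y. Xing, Q. Song and G. Cheng. Benefit of interpolation in nearest neighbor algorithms. arXiv:2202.11817, 2022.
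\end{thebibliography}

\appendix
\section{Proofs of the Results in Section 2}

Let $\mu$ be the law of $X$. For $z\in\R^d$ and $0<v\le1$, let $B_v(z)$ be the smallest open ball centered at $z$ with $\mu$-mass $v$, and let $r_v(z)$ be its radius. Set
\[
\eta_v(z)=\E\big[\eta(X)\mid X\in B_v(z)\big],\qquad \tau_v(z)=\E\big[\|X-z\|^2\mid X\in B_v(z)\big].
\]
By [A.1], $X$ is bounded and $\mu(B(x,r))\asymp r^d$ for $x\in\cX$ and small $r$. Also $r_{v/2}^2/2\le\tau_v\le r_v^2$. Hence, for $x\in\cX$,
\begin{equation}\label{eq:radius}
r_v(x)\asymp v^{1/d},\qquad \tau_v(x)\asymp v^{2/d},\qquad B_v(x+\delta)\subset B\big(x,\,Cv^{1/d}+2\omega\big),
\end{equation}
where the inclusion follows from $r_v(x+\delta)\le r_v(x)+\omega$.

\subsection{Theorem 1(i)}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
The argument has four steps.
\begin{itemize}
\item \textit{Step 1} writes the regret exactly as an average over threshold rules.
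\item \textit{Step 2} expands the ball averages $\eta_v$ and $\tau_v$.
\item \textit{Step 3} computes the regret of one threshold rule.
\item \textit{Step 4} takes the average.
\end{itemize}

\noindent\textit{Step 1: the random threshold.} Let $M$ be the $(\lfloor k/2\rfloor+1)$-th smallest of $k$ independent uniform variables on $[0,1]$. Let $V\sim\mathrm{Beta}(k+1,n-k)$, with $V=1$ if $k=n$. Take $M$, $V$ and $\delta$ independent. For fixed $(m,v,\delta)$, consider the rule $h(x)=1\{\eta_v(x+\delta)>m\}$ and its regret
\[
L(m,v,\delta)=\int_\cX|2\eta(x)-1|\,1\{h(x)\ne g(x)\}\,f(x)\,dx.
\]
We claim that
\begin{equation}\label{eq:exact}
\Reg(k,n,\omega)=\E L(M,V,\delta),\qquad t(x)=\E\tau_V(x).
\end{equation}

Fix $z\in\R^d$. The variables $U_i=\mu(B(z,\|X_i-z\|))$ are independent, uniform, and ordered like the distances $\|X_i-z\|$. Their $(k+1)$-th smallest value has the law of $V$. Condition on this value $v$, on the index attaining it, and on the set of $k$ indices with $U_i<v$. This constrains each sample separately, and $U_i<v$ means $X_i\in B_v(z)$. So the $k$ nearest neighbors are conditionally independent, each with the law of $(X,Y)$ given $X\in B_v(z)$. (For $k=n$ this is immediate.) This proves the formula for $t$, and shows that the number of votes for label 1 is conditionally $\mathrm{Bin}(k,\eta_v(z))$.

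A $\mathrm{Bin}(k,q)$ variable counts how many of $k$ uniform variables fall below $q$. This count exceeds $k/2$ exactly when the $(\lfloor k/2\rfloor+1)$-th smallest of them is below $q$. Therefore
\[
P\big(\widehat g_{n,k}(z)=1\big)=P\big(\eta_V(z)>M\big)\qquad\text{for every }z.
\]
At a point $x$, disagreeing with $g$ raises the error probability by $|2\eta(x)-1|$, so
\[
\Reg(k,n,\omega)=\int_\cX|2\eta(x)-1|\,P\big(\widehat g_{n,k}(x+\delta)\ne g(x)\big)f(x)\,dx.
\]
The law of $(M,V)$ does not depend on $z$, and Fubini's theorem gives \eqref{eq:exact}.

\medskip
\noindent\textit{Step 2: ball averages.} Let $z$ be near $\cS$ and let $v$ be small. Since $f$ is bounded below near $\cS$, the radius $r=r_v(z)$ is $O(v^{1/d})$. Let $y$ be uniform on $B(0,r)$ and put $\sigma=\E\|y\|^2=r^2d/(d+2)$. Then $\E yy^\top=(\sigma/d)I$, and monomials of odd degree have mean zero. Expanding $\eta$ to third order and $f$ to second order gives
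\begin{gather*}
\E f(z+y)=f(z)+O(r^2),\qquad \E\big[\|y\|^2f(z+y)\big]=\sigma f(z)+O(r^4),\\
\E\big[\{\eta(z+y)-\eta(z)\}f(z+y)\big]=\sigma b(z)f(z)+O(r^4).
\end{gather*}
Let $\nu_d$ be the volume of the unit ball, and put $\kappa=\frac d{d+2}(\nu_df)^{-2/d}$. Since $v=\nu_dr^d\,\E f(z+y)$, the first formula gives $\sigma=\kappa(z)v^{2/d}+O(v^{4/d})$. Dividing the other two formulas by the first,
\begin{equation}\label{eq:taylor}
\tau_v(z)=\kappa(z)v^{2/d}+O(v^{4/d}),\qquad \eta_v(z)=\eta(z)+b(z)\kappa(z)v^{2/d}+O(v^{4/d}).
\end{equation}

\medskip
\noindent\textit{Step 3: one threshold rule.} Fix $(m,v,\delta)$, and for $x_0\in\cS$ put
\[
W(x_0)=\big(m-\tfrac12\big)-\delta^\top\dot\eta(x_0)-b(x_0)\kappa(x_0)v^{2/d},\qquad e=\big|m-\tfrac12\big|+\omega+v^{2/d}.
\]
We show that
\begin{equation}\label{eq:square}
L(m,v,\delta)=\int_\cS\frac{f(x_0)}{\|\dot\eta(x_0)\|}W(x_0)^2\dV(x_0)+O(e^3).
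\end{equation}
Since $L\le1$ and $W=O(e)$, we may assume that $e$ is below any fixed positive constant.

We use $u=\eta-1/2$ as a coordinate. Near $\cS$ there is a $C^1$ vector field $\xi$ that is tangent to $\partial\cX$ and satisfies $\xi^\top\dot\eta=1$. Indeed, locally take $\xi=\zeta/\|\zeta\|^2$. Here $\zeta=\dot\eta$ near an interior point. Near a boundary point, $\zeta$ is the component of $\dot\eta$ orthogonal to the gradient of a function defining $\partial\cX$. In both cases $\zeta\ne0$ by [A.3], and a partition of unity joins the local fields.

Let $x_0^u$ be the point reached from $x_0$ at time $u$ under the flow of $\xi$. The flow preserves $\cX$ and raises $\eta$ at unit speed. So for small $a>0$, the map $(x_0,u)\mapsto x_0^u$ is a bijection from $\cS\times[-a,a]$ onto the band $\{x\in\cX:|\eta(x)-1/2|\le a\}$; the inverse flows back to $\cS$. Its Jacobian at $u=0$ is the component of $\xi$ normal to $\cS$, namely $1/\|\dot\eta(x_0)\|$. The flow changes volumes by a factor $1+O(|u|)$. Thus
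\begin{equation}\label{eq:coords}
|2\eta(x)-1|f(x)\,dx=2|u|\Big(\frac{f(x_0)}{\|\dot\eta(x_0)\|}+O(|u|)\Big)du\dV(x_0),\qquad x=x_0^u.
\end{equation}

Outside the band, $h=g$ for small $e$, by \eqref{eq:radius} and the uniform continuity of $\eta$ near $\cX$. Inside it, apply \eqref{eq:taylor} at $z=x_0^u+\delta$. Since $\dot\eta$ and $b\kappa$ are Lipschitz near $\cS$,
\begin{equation}\label{eq:key}
\eta_v(x_0^u+\delta)-m=u-W(x_0)+O(e^2+e|u|).
\end{equation}
As $|u|\le|u-W|+O(e)$, the error is at most $Ce^2+\frac12|u-W|$ for small $e$. Hence $h(x_0^u)=1\{u>W\}$ unless $|u-W|\le2Ce^2$, while $g(x_0^u)=1\{u>0\}$. The two rules therefore disagree precisely for $u$ between $0$ and $W$, up to a set of length $O(e^2)$ on which $|u|=O(e)$. Integrating \eqref{eq:coords} and using $\int_0^{|W|}2u\,du=W^2$ proves \eqref{eq:square}.

\medskip
\noindent\textit{Step 4: Beta moments.} The mean of $M$ is $(\lfloor k/2\rfloor+1)/(k+1)=1/2+O(1/k)$. Its density is proportional to $\{m(1-m)\}^{\lceil k/2\rceil-1}$, with an extra factor $m$ when $k$ is even. Folding about $1/2$ removes that factor, so $(2M-1)^2\sim\mathrm{Beta}(1/2,\lceil k/2\rceil)$. The first two moments of this law are $1/\ell$ and $3/\{\ell(\ell+2)\}$, where $\ell=2\lceil k/2\rceil+1$. Consequently
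\[
\E\big(M-\tfrac12\big)^2=\frac1{4k}+O(k^{-2}),\qquad \E\big|M-\tfrac12\big|^3=O(k^{-3/2}).
\]
For each fixed $s>0$,
\begin{equation}\label{eq:V}
\E V^s=\frac{\Gamma(k+1+s)\,\Gamma(n+1)}{\Gamma(k+1)\,\Gamma(n+1+s)}=(k/n)^s\{1+O(1/k)\},\qquad \E V^s\asymp(k/n)^s.
\end{equation}
Write $p=(k/n)^{2/d}$. By \eqref{eq:radius}, \eqref{eq:exact} and \eqref{eq:V}, we have $t\asymp p$.

Now evaluate \eqref{eq:square} at $(M,V,\delta)$ and take expectations. The error is $O(\E e^3)=O(k^{-3/2}+t^3+\omega^3)$. The three summands of $W$ are independent, $\E\delta=0$ and $\E\delta\delta^\top=(\omega^2/d)I$, so
\begin{equation}\label{eq:second}
\E W(x_0)^2=\frac1{4k}+\frac{\omega^2}d\|\dot\eta(x_0)\|^2+\big(b(x_0)\kappa(x_0)p\big)^2+O(k^{-2}+p/k).
\end{equation}
The expansion of $\tau_v(x_0)$ in \eqref{eq:taylor} extends to all $v\le1$ by boundedness. Hence $t(x_0)=\kappa(x_0)p+O(p^2+p/k)$, and replacing $\kappa(x_0)p$ by $t(x_0)$ in \eqref{eq:second} costs $O(p^3+p/k)$. By Young's inequality, $p/k\le p^3+k^{-3/2}$. Finally, $\|\dot\Psi\|=2f\|\dot\eta\|$ on $\cS$, so the weight $f/\|\dot\eta\|$ in \eqref{eq:square} equals $\|\dot\Psi\|/(2\|\dot\eta\|^2)$. This proves \eqref{eq:main} with the remainder in (i).
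\end{proof}

\subsection{Theorem 1(ii)}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
Formulas \eqref{eq:exact}, \eqref{eq:coords} and \eqref{eq:second}, the relation $t\asymp p$, and the reduction to the band did not use [A.4]. We prove \eqref{eq:square} with the larger quantity $e=|m-1/2|+\omega+v^{1/d}$, which may again be assumed small.

Since $\eta$ is Lipschitz near $\cS$, \eqref{eq:radius} gives $\eta_v(x_0^u+\delta)-m=u+O(e)$. So $h$ and $g$ can disagree only when $|u|\le Ce$, where we take $C$ large enough that also $|W|\le Ce$. For such $u$, the ball $B_v(z)$ with $z=x_0^u+\delta$ lies in $B(x_0,C'e)$.

Suppose $x_0$ is farther than $C'e$ from $\partial\cX$. Then this ball lies in $\cX$, where $f$ is $C^1$, and on it
\[
\{\eta(z+y)-\eta(z)\}f(z+y)=f(z)\dot\eta(z)^\top y+O(\|y\|^2).
\]
Averaging gives $\eta_v(z)=\eta(z)+O(e^2)$. The last summand of $W$ is also $O(e^2)$. Thus \eqref{eq:key} holds for $|u|\le Ce$, and the integration in Step 3 applies at $x_0$.

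The remaining points of $\cS$ have total volume $O(e)$, because by [A.3] $\cS$ meets $\partial\cX$ transversally, if at all. Each of them contributes $O(e^2)$ to the integrand on either side of \eqref{eq:square}. This proves \eqref{eq:square}.

Now $\E e^3=O(k^{-3/2}+t^{3/2}+\omega^3)$. The bias terms in \eqref{eq:second} and \eqref{eq:main} are both $O(t^2)$, so their difference is absorbed in this bound.
\end{proof}

\subsection{Proposition 2}

\begin{proof}[Proof of Proposition \ref{prop:counter}]
(a) Let $\cX\subset[-1,1]\times[0,1]$ be a convex body with smooth boundary that coincides with the upper half-plane near the origin. Let $X$ be uniform on $\cX$, and let $\eta(x)=1/2+(x_1+x_2)/4$. The line $x_1+x_2=0$ passes through the interior of $\cX$, so it is nowhere tangent to $\partial\cX$. Thus [A.1] to [A.3] hold.

For small $v$ and $x\in\cX$ near the origin, $B_v(x)\cap\cX$ is symmetric about the vertical line through $x$. It lies above the horizontal axis, has area proportional to $v$, and has width $O(\sqrt v)$. Its centroid therefore has height at least $4c\sqrt v$ for some $c>0$, which gives
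\[
\eta_v(x)\ge\tfrac12+\tfrac14\big(x_1+4c\sqrt v\big).
\]
On the square $[-3c\sqrt v,-2c\sqrt v]\times[0,c\sqrt v]$ we then have $\eta_v>1/2$ but $\eta\le1/2-c\sqrt v/4$. Hence $L(m,v,0)\ge c'v^{3/2}$ whenever $m\le1/2$ and $v\le v_0$, for some $c',v_0>0$.

For odd $k$, $P(M\le1/2)=1/2$. By \eqref{eq:exact} and \eqref{eq:V}, for large $n$,
\[
\Reg(k,n,0)\ge\frac{c'}2\,\E\big[V^{3/2}-V^2/\sqrt{v_0}\,\big]\asymp(k/n)^{3/2}\asymp n^{-1/2}.
\]
The integral in \eqref{eq:main} is only $O(n^{-2/3})$. Theorem \ref{thm:main}(ii) gives the matching upper bound on the remainder.

\medskip
(b) On $\cX=[-1,1]$ take
\[
\eta(x)=\frac12+\frac x4,\qquad f(x)=\frac12+\frac{x+\mathrm{sign}(x)|x|^{5/2}}8.
\]
Then $f$ is $C^2$, $\cS=\{0\}$, $b(0)=1/16$, $\kappa(0)=1/3$ and $\tau_v(0)=v^2/3$. For small $z$ and $v$, the radius is $r=r_v(z)=v\{1+O(|z|+v^2)\}$.

The integral $I(z)=\int_{-r}^ryf(z+y)\,dy$, with $r$ held fixed, satisfies $I(0)=r^3/12+r^{9/2}/18$. Its derivative is $\int_{-r}^ry\{\dot f(z+y)-\dot f(z)\}\,dy=O(r^3)$. Therefore
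\[
\eta_v(z)-\eta(z)=\frac{I(z)}{4v}=\frac{v^2}{48}+\frac{v^{7/2}}{72}+O(v^4+v^2|z|).
\]
So \eqref{eq:key}, and hence \eqref{eq:square}, hold with $e$ as in Step 3 and with $W$ replaced by $W-v^{7/2}/72$. Here $W=m-1/2-v^2/48$ and $f(0)/|\dot\eta(0)|=2$. Step 4 now gives
\[
\Rem=2\,\E\big[(W-V^{7/2}/72)^2-W^2\big]+O(n^{-6/5})=\frac{(k/n)^{11/2}}{864}+O(n^{-6/5}),
\]
which is of order $n^{-11/10}$.
\end{proof}

\end{document}
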